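# Depth-Free and Sharp Deformation Stability of Equivariant Multi-layered CKNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the deformation stability of group equivariant convolutional kernel networks (CKNs) depends on the depth $N$ and the relative patch size $\kappa$. The known stability constant has order $N\kappa^{d+1}$ for signals in dimension $d$. We reduce it to $1+\kappa\min(\kappa,\sqrt N)$, which is bounded uniformly in the depth. The estimate holds for all square integrable signals, all $C^1$ deformations with gradient at most $1/2$, arbitrary pooling scales and arbitrary non-expansive kernel mappings that fix the origin. For this class of networks we prove a matching lower bound for every $N$ and $\kappa$.

## 1. Introduction

Convolutional networks gain invariance by pooling over larger and larger regions, so a high level of invariance requires many layers. It is therefore important to know whether each extra layer makes the representation more sensitive to small deformations of the input.

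CKNs (Mairal, 2016) give a precise setting for this question. For the $N$-layer representation $\Phi_N$ and a deformation $L_\tau x(u)=x(u-\tau(u))$, Bietti & Mairal (2019) proved

$$\|\Phi_N(L_\tau x)-\Phi_N(x)\|\le\Big(C_1(1+N)\|\nabla\tau\|_\infty+\frac{C_2}{\sigma_N}\|\tau\|_\infty\Big)\|x\|,\tag{1}$$

where $\sigma_N$ is the last pooling scale and $C_1$ grows like $\kappa^{d+1}$. The main stability theorem of Roy Chowdhury (2024) gives (1) for equivariant CKNs on $\mathbb R^d\rtimes H$. Both proofs add up one commutator norm per layer.

In this paper we show that the factor $1+N$ can be removed, and that the correct order of the first coefficient is

$$\Gamma(N,\kappa):=1+\kappa\min(\kappa,\sqrt N)\le 1+\kappa^2 .$$

**Contributions.**

- Theorem 3.3 replaces $C_1(1+N)$ in (1) by a constant multiple of $\Gamma(N,\kappa)$. It also replaces $\sigma_N$ by the larger scale $(\sum_k\sigma_k^2)^{1/2}$.
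- Theorem 3.5 shows that $\Gamma(N,\kappa)$ is optimal for all $N$ and $\kappa$ over networks with non-expansive kernel mappings.
- The depth-free estimate extends to patches that mix orientations (Proposition 3.4) and to equivariant CNNs (Corollary 4.1).

### 1.1. Related works

The notion of stability is due to Mallat (2012), and the closest results are the two versions of (1). The bounds for CNNs with decomposed filters (Qiu et al., 2018; Gao et al., 2022) also add errors across layers.

Uniform estimates are known in other settings. Those of Wiatowski & Bölcskei (2018) are uniform in depth for band-limited inputs. Those of Getter & Trapasso (2026) are uniform in depth for wave-packet scattering and involve a Sobolev norm of the input. Chung (2026) obtains uniformity in the number of scales for shallow dyadic scattering under $C^2$ deformations.

We use several classical ideas. Telescoping the energy across layers is standard in scattering theory (Mallat, 2012). Our weighted energy is a Bellman function of the kind used for Carleson embeddings (Nazarov et al., 1999). The lower bound uses a singular doubling measure of the type constructed by Kahane (1969), and the mechanism by which martingale transforms fail to be bounded on $L^1$.

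## 2. Group Equivariant Convolutional Kernel Networks

Let $H$ be a closed subgroup of $O(d)$, and let $G=\mathbb R^d\rtimes H$ carry its Haar measure $du\,dr$. Signals belong to $L^2(G,\mathcal H_0)$, and all Hilbert spaces are real and separable. The group acts by $L_gx(g')=x(g^{-1}g')$, and deformations act by $L_\tau x(u,r)=x(u-\tau(u),r)$.

We write $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for pointwise norms, using the Frobenius norm for matrices. As usual, $\|\nabla\tau\|_\infty$ is the supremum of the operator norm of the Jacobian.

**Patch extraction operator.** For a patch $\hat S_k\subset\mathbb R^d$ with a probability measure $\nu_k$, put
$$P_ky(u,r)=(y(u+rv,r))_{v\in\hat S_k}\in\mathcal P_k:=L^2(\nu_k,\mathcal H_{k-1}).$$
This is an isometry. We assume

$$\int|v|^2d\nu_k(v)\le\kappa^2\sigma_{k-1}^2,\tag{A1}$$

which is weaker than the usual condition $\sup_{v\in\hat S_k}|v|\le\kappa\sigma_{k-1}$.

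**Kernel mapping operator.** The operator $M_k$ applies pointwise a map $\varphi_k:\mathcal P_k\to\mathcal H_k$ with

$$\varphi_k(0)=0,\qquad|\varphi_k(z)-\varphi_k(z')|\le|z-z'|.\tag{A2}$$

**Pooling operator.** Put $A_ky(u,r)=\int h_k(z)\,y(u+rz,r)\,dz$. Here $h_k\in W^{1,1}(\mathbb R^d)$ is a probability density of scale $\sigma_k>0$, in the sense that for a fixed $\eta$,

$$\int|z|^2h_k\le\eta^2\sigma_k^2,\qquad\int_{h_k>0}\frac{|\nabla h_k|^2}{h_k}\le\frac{\eta^2}{\sigma_k^2}.\tag{A3}$$

No relation between the scales is required. The representation is

$$\Phi_N(x)=A_NM_NP_N\cdots A_1M_1P_1A_0x .$$

The initial filter $A_0$ is also present in the proofs of (1). Every factor is non-expansive and commutes with $L_g$, so the same is true of $\Phi_N$.

### 2.1. Examples

The homogeneous dot-product kernels used for CKNs satisfy (A2) (Bietti & Mairal, 2019, Lemma 1). So does $z\mapsto\mathrm{ReLU}(Wz)$ when $\|W\|\le1$. Gaussian filters satisfy (A3) with $\eta=\sqrt d$. The choices $H=\{I\}$ and $H=SO(d)$ give classical and $SE(d)$-equivariant CKNs.

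## 3. Stability Analysis of Equivariant CKNs

The argument has two parts. First, the error created in a layer is controlled by the signal energy that the layer dissipates. Second, its correlation with earlier errors is absorbed by the decrease of a weighted energy, provided the deformation is smoothed from layer to layer.

We begin with one layer $T=PA$ on $\mathbb R^d$, with a filter $h$ of scale $\sigma$ and a patch measure $\nu$ satisfying $\int|v|^2d\nu\le\kappa^2\sigma^2$. Constants in $\lesssim$ depend only on $d$ and $\eta$. Put

$$\lambda=1+\kappa,\qquad\delta_ay=y(\cdot+a)-y,\qquad D(y)^2=\|y\|^2-\|Ay\|^2 .$$

Let $V\sim\nu$ and $Z\sim h$ be independent, and let $U=V+Z$. Primes on these variables denote independent copies.

**Lemma 3.1 (Dissipation).** *For $y\in L^2$, put $y^\flat=A^*Ay$ and $y^\sharp=y-y^\flat$. Then*

$$\|\nabla y^\flat\|\le\|\nabla Ay\|\le\frac\eta\sigma D(y),\qquad\|y^\sharp\|\le D(y),\qquad\|\delta_ay\|\le\Big(2+\frac{\eta|a|}\sigma\Big)D(y).$$

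*Proof.* Since $\int\nabla h=0$, we have $\partial_iAy(u)=-\int\partial_ih(z)\,(y(u+z)-Ay(u))\,dz$. Cauchy–Schwarz and (A3) give
$$|\nabla Ay(u)|^2\le\eta^2\sigma^{-2}\big(\mathbb E|y(u+Z)|^2-|Ay(u)|^2\big).$$
Integration gives the first claim, as $A^*$ is a contraction commuting with $\nabla$. The second follows from $0\le I-A^*A\le I$. For the third, use $\|\delta_ay\|\le|a|\|\nabla y^\flat\|+2\|y^\sharp\|$. ∎

Let $\tau$ be bounded and $C^1$, with $|\nabla\tau|\le1$. The smoothed field $\bar\tau(u)=\mathbb E\,\tau(u+U)$ has the same properties, and $\|\bar\tau\|_\infty\le\|\tau\|_\infty$. For $y$ in the Sobolev space $H^1$ and $e\in L^2$, define

$$\mathcal Cy=T(\tau\cdot\nabla y)-\bar\tau\cdot\nabla Ty,\qquad\mathcal E_\tau(e)=\int(1+\gamma|\nabla\tau|^2)|e|^2 .$$

**Lemma 3.2 (One layer).** *There is $c_*=c_*(d,\eta)\in(0,1]$ such that, with $\gamma=c_*\lambda^{-2}$,*

$$\|\mathcal Cy\|\lesssim\lambda D(y),\tag{2}$$

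$$\mathcal E_{\bar\tau}(Te+\mathcal Cy)-\mathcal E_\tau(e)\lesssim\lambda^4D(y)^2.\tag{3}$$

*Proof.* Rescale so that $\sigma=1$. We have

$$\mathcal Cy(u)(v)=\int h(z)\,\big(\tau(u+v+z)-\bar\tau(u)\big)\cdot\nabla y(u+v+z)\,dz,\tag{4}$$

and $|\tau(u+v+z)-\bar\tau(u)|\le|v|+|z|+\mathbb E|U|$. Minkowski's inequality gives $\|\mathcal Cy\|\lesssim\lambda\|\nabla y\|$. By (A3) and Cauchy–Schwarz, $\int(1+|z|)|\nabla h|\lesssim1$. Integrating (4) by parts therefore gives $\|\mathcal Cy\|\lesssim\lambda\|y\|$. Applying these two bounds to $y^\flat$ and $y^\sharp$ respectively proves (2).

For (3), set
$$J=\nabla\tau,\quad\bar J=\nabla\bar\tau,\quad W=1+\gamma|J|^2,\quad\bar W=1+\gamma|\bar J|^2,\quad f=|e|.$$
Let $X=U'-U$, which is symmetric, and put

$$s(u)^2=\mathbb E|J(u+U)-\bar J(u)|^2,\qquad Q^2=\mathbb E\|s\,f(\cdot+U)\|^2,\qquad\Delta=\lambda D(e).$$

Let $Y$ be any random vector with $\mathbb E|Y|^2\lesssim\lambda^2$, possibly dependent on $X$. Then

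$$\big(\mathbb E\|\delta_Ye\|^2\big)^{1/2}\lesssim\Delta,\qquad\big(\mathbb E\|f(\cdot+Y)\,\delta_XJ\|^2\big)^{1/2}\lesssim Q+\Delta.\tag{5}$$

The first estimate follows from Lemma 3.1, and it also holds for $f$ because $|\delta_Yf|\le|\delta_Ye|$. For the second, note that $2s(u)^2=\mathbb E|J(u+U')-J(u+U)|^2$, so
$$2Q^2=\mathbb E\|f(\cdot+U''-U)\,\delta_XJ\|^2.$$
Since $|\delta_XJ|\le2$, changing the shift from $U''-U$ to $Y$ costs $O(\Delta)$ by the first estimate.

*Step 1: the incoming error.* Jensen's inequality gives $|Te|^2\le\mathbb Ef(\cdot+U)^2$. Also $|\bar J|^2=\mathbb E|J(\cdot+U')|^2-s^2$. Hence

$$\int|\bar J|^2|Te|^2\le\int|J|^2f^2+\mathbb E\int f^2\,\delta_X(|J|^2)-Q^2 .$$

By the symmetry of $X$, the middle term equals $-\frac12\mathbb E\int\delta_X(f^2)\,\delta_X(|J|^2)$. By (5), this is at most
$$\mathbb E\int|\delta_Xf|\,\big(f+f(\cdot+X)\big)\,|\delta_XJ|\lesssim\Delta(Q+\Delta).$$
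As $\|Te\|^2=\|e\|^2-D(e)^2$, we obtain

$$\mathcal E_{\bar\tau}(Te)\le\mathcal E_\tau(e)-\lambda^{-2}\Delta^2-\gamma Q^2+C\gamma\Delta(Q+\Delta).\tag{6}$$

*Step 2: the cross term.* Substituting $w=u+U$ and using (4) gives $\langle\bar WTe,\mathcal Cy\rangle=-\langle F,\nabla y\rangle$, where

$$F(w)=\mathbb E\big[\bar W(w-U)\ \delta_X\tau(w)\otimes Ae(w-Z)\big].$$

We claim that

$$\|F\|+\|\operatorname{div}F\|\lesssim\lambda(Q+\Delta).\tag{7}$$

Each estimate below uses $|\delta_X\tau|\le|X|$, $\bar W\le2$, Cauchy–Schwarz and (5).

To bound $F$, first replace $Ae(w-Z)$ by $e(w)$. This changes $F$ in norm by at most
$$2\,\mathbb E\big[|X|\,\|\delta_{Z''-Z}e\|\big]\lesssim\lambda\Delta.$$
Next replace $\bar W(w-U)$ by $W(w)$. Their difference is at most $2\mathbb E_{U''}|\delta_{U''-U}J(w)|$, and $U''-U$ has the law of $X$. The change is thus at most
$$2\,\mathbb E\big[|X|\,\|f\,\delta_{U''-U}J\|\big]\lesssim\lambda(Q+\Delta).$$
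What remains is $W\,(\mathbb E\delta_X\tau)\otimes e$. By symmetry,
$$\mathbb E\delta_X\tau(w)=\tfrac12\mathbb E\big[\tau(w+X)-2\tau(w)+\tau(w-X)\big]=\tfrac12\mathbb E\int_0^1\delta_XJ(w-tX)\,X\,dt.$$
So the remainder has norm at most $\int_0^1\mathbb E\big[|X|\,\|f(\cdot+tX)\delta_XJ\|\big]dt\lesssim\lambda(Q+\Delta)$.

In $\operatorname{div}F$, the derivative falls on one of three factors.

- On $Ae$, it contributes at most $2\,\mathbb E|X|\,\|\nabla Ae\|\lesssim\Delta$, by Lemma 3.1.
- On $\delta_X\tau$, it contributes at most $2\sqrt d\,\mathbb E\|f(\cdot+Z''-Z)\,\delta_XJ\|\lesssim Q+\Delta$.
- For $\bar W$, use $\partial_i\bar J(u)=-\mathbb E\int\partial_ih(z)\,(J(u+V+z)-\bar J(u))\,dz$. This gives $|\nabla\bar J|\le\eta s$, hence $|\nabla\bar W|\le2\eta s$. The contribution is at most $2\eta\,\mathbb E\big[|X|\,\|s\,Ae(\cdot+V)\|\big]\lesssim\lambda Q$, by Jensen's inequality.

This proves (7). Since $\langle F,\nabla y\rangle=\langle F,\nabla y^\flat\rangle-\langle\operatorname{div}F,y^\sharp\rangle$, Lemma 3.1 yields

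$$|\langle\bar WTe,\mathcal Cy\rangle|\lesssim\lambda(Q+\Delta)D(y).\tag{8}$$

*Step 3: absorption.* The constants so far are uniform in $c_*\le1$. We have $C\Delta(Q+\Delta)\le\frac12Q^2+(C+\frac12C^2)\Delta^2$. For small $c_*$, the last three terms of (6) therefore sum to at most $-\frac\gamma2(Q^2+\Delta^2)$. By (2) and (8), the left side of (3) is at most

$$-\tfrac\gamma2(Q^2+\Delta^2)+C\lambda(Q+\Delta)D(y)+C\lambda^2D(y)^2\lesssim\gamma^{-1}\lambda^2D(y)^2 .$$

This is (3). ∎

**Theorem 3.3 (Depth-free stability bound).** *Assume (A1)–(A3), let $N\ge1$, and put $\bar\sigma_N=(\sum_{k=0}^N\sigma_k^2)^{1/2}$. For every $x\in L^2(G,\mathcal H_0)$ and every bounded $C^1$ field $\tau$ with $\|\nabla\tau\|_\infty\le1/2$,*

$$\|\Phi_N(L_\tau x)-\Phi_N(x)\|\le C\Big(\Gamma(N,\kappa)\,\|\nabla\tau\|_\infty+\frac{\|\tau\|_\infty}{\bar\sigma_N}\Big)\|x\|,\tag{9}$$

*where $C$ depends only on $d$ and $\eta$.*

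*Proof.* For fixed $r\in H$, the network acts on $x(\cdot,r)$ as a network on $\mathbb R^d$ with rotated patches and filters. These satisfy the same assumptions. It therefore suffices to treat $H=\{I\}$, and then to square and integrate over $r$. By density and continuity, we may take $x\in C_c^1$.

*Step 1: the energy budget.* Let $P_{N+1}$ and $M_{N+1}$ be identities, so that $V=0$ in the last layer. For $0\le k\le N$, put
$$T_k=P_{k+1}A_k,\qquad y_0=x,\qquad y_{k+1}=M_{k+1}T_ky_k,\qquad D_k^2=\|y_k\|^2-\|A_ky_k\|^2.$$
Then $y_{N+1}=\Phi_N(x)$. Since $\|y_{k+1}\|\le\|A_ky_k\|$,

$$\sum_{k=0}^ND_k^2\le\|x\|^2.\tag{10}$$

Applying (A2) to difference quotients shows that each $y_k\in H^1$, with $\|\nabla y_{k+1}\|\le\|\nabla A_ky_k\|\le\|\nabla y_k\|$. Lemma 3.1 thus gives $\sigma_k\|\nabla y_{N+1}\|\le\eta D_k$ for every $k$. Squaring and summing,

$$\|\nabla y_{N+1}\|\le\eta\|x\|/\bar\sigma_N.\tag{11}$$

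*Step 2: infinitesimal deformations.* Suppose $|\nabla\tau|\le1$. Put $\tau_0=\tau$, and let $\tau_{k+1}$ be the smoothing of $\tau_k$ associated with $T_k$. Let $\mathcal C_k$ be the corresponding operator $\mathcal C$. Denote by $y_k^t$ the features of $L_{t\tau}x$, and put
$$e_k^t=(L_{t\tau_k}y_k-y_k^t)/t,\qquad\text{so that }e_0^t=0.$$
Pointwise maps commute with deformations, so (A2) gives, almost everywhere,

$$|e_{k+1}^t|\le\big|T_ke_k^t+t^{-1}(L_{t\tau_{k+1}}T_ky_k-T_kL_{t\tau_k}y_k)\big|.$$

For $y\in H^1$ we have $(L_{t\tau}y-y)/t\to-\tau\cdot\nabla y$ in $L^2$. The second term inside the norm therefore converges to $\mathcal C_ky_k$ as $t\downarrow0$. In particular, each $e_k^t$ stays bounded in $L^2$. Induction with (2) and with (3), followed by (10), gives respectively

$$\limsup_{t\downarrow0}\|e_{N+1}^t\|\lesssim\lambda\sum_kD_k\le\lambda\sqrt{N+1}\,\|x\|,$$

$$\limsup_{t\downarrow0}\|e_{N+1}^t\|^2\le\limsup_{t\downarrow0}\mathcal E_{\tau_{N+1}}(e_{N+1}^t)\lesssim\lambda^4\sum_kD_k^2\le\lambda^4\|x\|^2.$$

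Now $\lambda\min(\lambda,\sqrt{N+1})\le4\Gamma(N,\kappa)$, and
$$y_{N+1}^t-y_{N+1}=(L_{t\tau_{N+1}}y_{N+1}-y_{N+1})-te_{N+1}^t.$$
Using (11), we conclude that

$$\limsup_{t\downarrow0}\frac{\|\Phi_N(L_{t\tau}x)-\Phi_N(x)\|}t\lesssim\Big(\Gamma(N,\kappa)\|\nabla\tau\|_\infty+\frac{\|\tau\|_\infty}{\bar\sigma_N}\Big)\|x\|\tag{12}$$

for every bounded $C^1$ field. Indeed, apply the preceding argument to $\tau/b$ for any $b>\sup|\nabla\tau|$, and rescale $t$.

*Step 3: finite deformations.* For $t\in[0,1]$, the map $\psi_t=\mathrm{id}-t\tau$ is a diffeomorphism. The path $x_t=(L_\tau x)\circ\psi_t^{-1}$ runs from $L_\tau x$ to $x$. It lies in $C_c^1$, is $C^1$ as a path in $L^2$, and satisfies $\|x_t\|\le3^{d/2}\|x\|$.

Differentiating $x_t\circ\psi_t=L_\tau x$ gives $\partial_tx_t=\tau^{(t)}\cdot\nabla x_t$, where $\tau^{(t)}=\tau\circ\psi_t^{-1}$. Thus $x_{t+s}=L_{-s\tau^{(t)}}x_t+o(s)$ in $L^2$. Moreover,
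$$\|\tau^{(t)}\|_\infty=\|\tau\|_\infty,\qquad\|\nabla\tau^{(t)}\|_\infty\le2\|\nabla\tau\|_\infty.$$
Since $\Phi_N$ is non-expansive, the curve $t\mapsto\Phi_N(x_t)$ is Lipschitz. By (12), its speed is bounded by the right side of (9). Integrating over $t$ finishes the proof. ∎

By equivariance, (9) also bounds $\|\Phi_N(L_gL_\tau x)-L_g\Phi_N(x)\|$ for every $g\in G$. The generality of (A2) lets us treat patches that couple different orientations as well.

**Proposition 3.4.** *Suppose the filters are radial and each $\nu_k$ is uniform on a ball $\hat S_k$ centred at the origin. Then (9) also holds for the patches*
$$P_ky(u,r)=(y(u+rv,rr'))_{(v,r')\in\hat S_k\times H},$$
*weighted by $\nu_k\otimes\pi_k$, where $\pi_k$ is any probability measure on $H$.*

*Proof.* Regard a signal on $G$ as a signal on $\mathbb R^d$ with values in $L^2(H,\mathcal H_k)$. Pooling is then ordinary convolution. The operator $M_kP_k$ is ordinary patch extraction followed by the pointwise map
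$$z\longmapsto\Big(r\mapsto\varphi_k\big((z(rv,rr'))_{v,r'}\big)\Big).$$
This map satisfies (A2), by the rotation invariance of $\nu_k$ and the invariance of Haar measure on the compact group $H$. Apply Theorem 3.3 on $\mathbb R^d$. ∎

### 3.1. Sharpness of the stability bound

The coefficient $\Gamma$ cannot be reduced in order, however large a constant is allowed in the translation term.

**Theorem 3.5 (Matching lower bound).** *There is $c=c(d)>0$ with the following property. For all $N\ge1$, $\kappa>0$ and $K>0$, there is a network on $G$ with Gaussian pooling, uniform cubical patches obeying $\sup_{v\in\hat S_k}|v|\le\kappa\sigma_{k-1}$, and kernel mappings obeying (A2), such that*

$$\|\Phi_N(L_\tau x)-\Phi_N(x)\|>\Big(c\,\Gamma(N,\kappa)\|\nabla\tau\|_\infty+K\frac{\|\tau\|_\infty}{\sigma_N}\Big)\|x\|$$

*for some signal $x$ and some smooth bounded $\tau$ with $0<\|\nabla\tau\|_\infty\le1/2$.*

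The proof is in Appendix B. For large $\kappa$, it builds $n\asymp\min(N,\kappa^2)$ layers, each of which responds to the deformation with strength $\kappa/\sqrt n$. The kernel mappings align these responses so that they add. These mappings are feature maps of positive definite kernels, but the kernels are not of dot-product form. For bounded $\kappa$, the linear kernel already gives the lower bound.

## 4. Equivariant Convolutional Networks in RKHSs

Bietti & Mairal (2019) transfer (1) to predictors in the RKHS of $\langle\Phi_N(x),\Phi_N(x')\rangle$ and to CNNs with generic activations. Both consequences now lose the factor $1+N$. Write $\mathcal B(\tau,x)$ for the right side of (9).

**Corollary 4.1.** *Every $f$ in this RKHS satisfies $|f(L_\tau x)-f(x)|\le\|f\|\,\mathcal B(\tau,x)$. If the maps $\varphi_k$ fix the origin and are $\beta_k$-Lipschitz, then*
$$\|\Phi_N(L_\tau x)-\Phi_N(x)\|\le\beta_1\cdots\beta_N\,\mathcal B(\tau,x).$$
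*In particular, this holds for equivariant ReLU networks $\varphi_k(z)=\mathrm{ReLU}(W_kz)$, with $\beta_k=\|W_k\|$.*

*Proof.* The first claim is Cauchy–Schwarz. For the second, we may assume every $\beta_k>0$. Put $b_k=\beta_1\cdots\beta_k$ and $b_0=1$. The maps $z\mapsto\varphi_k(b_{k-1}z)/b_k$ satisfy (A2) and produce the representation $\Phi_N/b_N$. ∎

## 5. Conclusion and Future Work Directions

Over non-expansive kernel mappings, the worst-case stability constant of an equivariant CKN has order $1+\kappa\min(\kappa,\sqrt N)$. It grows like $\sqrt N$ until the depth reaches about $\kappa^2$, and then stops growing.

Two questions remain open here. A fixed dot-product kernel may allow a smaller power of $\kappa$. It would also be useful to extend Lemma 3.2 to deformations that move the $H$ coordinate.

## References

- Bietti, A. and Mairal, J. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR* 20, 2019. arXiv:1706.03078.
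- Chung, D. Random dyadic shift scattering: scale-uniform deformation stability and phase-aligned Hilbert multipliers. arXiv:2611.33907, 2026.
- Gao, L., Lin, G. and Zhu, W. Deformation robust roto-scale-translation equivariant CNNs. *TMLR*, 2022.
- Getter, M. and Trapasso, S. I. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.
- Kahane, J.-P. Trois notes sur les ensembles parfaits linéaires. *Enseign. Math.* 15, 1969.
- Mairal, J. End-to-end kernel learning with supervised convolutional kernel networks. *NeurIPS*, 2016.
- Mallat, S. Group invariant scattering. *Comm. Pure Appl. Math.* 65, 2012.
- Nazarov, F., Treil, S. and Volberg, A. The Bellman functions and two-weight inequalities for Haar multipliers. *J. Amer. Math. Soc.* 12, 1999.
- Qiu, Q., Cheng, X., Calderbank, R. and Sapiro, G. DCFNet: deep neural network with decomposed convolutional filters. *ICML*, 2018.
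- Roy Chowdhury, S. Stability analysis of equivariant convolutional representations through the lens of equivariant multi-layered CKNs. arXiv:2408.04277, 2024.
- Valentine, F. A. A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.* 67, 1945.
- Wiatowski, T. and Bölcskei, H. A mathematical theory of deep convolutional neural networks for feature extraction. *IEEE Trans. Inf. Theory* 64, 2018.

## Appendix A. Some Useful Mathematical Tools

We use Kirszbraun's theorem (Valentine, 1945): a non-expansive map from a subset of a Hilbert space into another Hilbert space has a non-expansive extension to the whole space. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma A.1 (Prescribing a derivative along a curve).** *Let $p:\mathbb T\to\mathcal P\setminus\{0\}$ be smooth and injective, with $p'$ nowhere zero. Let $q:\mathbb T\to\mathcal H$ be smooth, and let $B(u):\mathcal P\to\mathcal H$ be a smooth family of linear maps with $Bp'=q'$. Suppose that, for some $\alpha<1$ and all $u,u'$,*

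$$\|B(u)\|\le\alpha,\qquad|q(u)|\le\alpha|p(u)|,\qquad|q(u)-q(u')|\le\alpha|p(u)-p(u')|.$$

*Then some $\varphi$ satisfying (A2) has $\varphi(p(u)+w)=q(u)+B(u)w+o(|w|)$, uniformly in $u$.*

*Proof.* By compactness and the implicit function theorem, every $a$ near the curve has a unique nearest point $p(u_a)$, and $u_a$ is smooth in $a$. Put
$$\varphi(a)=q(u_a)+B(u_a)(a-p(u_a)).$$
Since $Bp'=q'$, the derivative of $\varphi$ at $p(u)$ is $B(u)$. Compactness gives the uniform expansion. It also gives $r>0$ such that $\varphi$ is non-expansive on each ball of radius $r$ centred on the curve.

Let $a,a'$ be within distance $r'\le(1-\alpha)r/8$ of $p(u),p(u')$ respectively. If $|p(u)-p(u')|\le r/2$, they lie in one such ball. Otherwise,
$$|\varphi(a)-\varphi(a')|\le\alpha|p(u)-p(u')|+2r'\le|p(u)-p(u')|-2r'\le|a-a'|.$$
If also $2r'\le(1-\alpha)\min|p|$, then $|\varphi(a)|\le\alpha|p(u)|+r'\le|a|$. Restrict $\varphi$ to the $r'$-neighbourhood of the curve, set $\varphi(0)=0$, and apply Kirszbraun's theorem. ∎

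## Appendix B. Proof of the Lower Bound

Until Section B.5 we work on $\mathbb T$ with normalized measure, and all implicit constants are absolute. Fix $n\ge1$. For integers $k\le n$, put $\ell_k=\pi3^{k-n}$, and let $\nu_k$ be uniform on $[-\ell_k,\ell_k]$. The patch measures of the network will be $\nu_1,\dots,\nu_n$.

### B.1. A multiscale density

**Lemma B.1.** *There are smooth functions $F_k>0$ of mean one and $R_k$ of mean zero, for $0\le k\le n$, such that*

$$F_{k+1}=\nu_{k+1}*F_k,\qquad R_{k+1}=\nu_{k+1}*R_k,\qquad F_n=1,\qquad R_n=0,$$

$$|F_k^{(i)}|+|R_k^{(i)}|\lesssim\ell_k^{-i}F_k\quad(1\le i\le3),\qquad\int|R_0|\gtrsim n.$$

*Proof.* Call the intervals $[2j\ell_k,2(j+1)\ell_k)$ the cells of level $k$. Define a periodic measure $\mu$ by giving mass $2\pi$ to each cell of level $n$, and dividing the mass of every cell among its three children in the ratio $1:4:1$. Let $w_k$ equal $\mu(I)/|I|$ on each cell $I$ of level $k$.

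The values of $w_k$ on adjacent cells have ratio at most $4$. This is clear for siblings, and other adjacent cells inherit the ratio of their parents. Also,
$$w_j\le2^{j-k}w_k\quad(j\ge k),\qquad\int\sqrt{w_jw_k}=\vartheta^{|j-k|},\qquad\vartheta=\tfrac{2\sqrt2}3<1.$$

Let $\rho_k$ be the density of the infinite convolution of the $\nu_j$, $j\le k$. It is the dilation by $\ell_k$ of a fixed smooth density. It is supported in $[-3\ell_k/2,3\ell_k/2]$ and equals $1/(2\ell_k)$ on $[-\ell_k/2,\ell_k/2]$. Put $F_k=\rho_k*\mu$. Comparison of adjacent cells gives $|F_k^{(i)}|\lesssim\ell_k^{-i}w_k$ for $0\le i\le3$. The cell of level $k-2$ containing a given point shows that $F_k\gtrsim w_k$.

Let $L$ be a large absolute integer. Suppose first that $n\ge2L$, and set
$$m=\lfloor n/(2L)\rfloor,\qquad R=\sum_{j=0}^{2m-1}(-1)^jF_{jL},\qquad R_k=\rho_k*R.$$
The recursions follow from $\rho_{k+1}=\nu_{k+1}*\rho_k$. The values at $k=n$ follow because $\nu_n$ averages over a full period.

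The function $R$ is a sum of distinct differences $F_{j-1}-F_j$. We bound the contribution of each to $R_k^{(i)}$, for $1\le i\le3$.

- If $j>k$, it is $\lesssim\ell_j^{-i}w_j\le(2/3)^{j-k}\ell_k^{-i}w_k$.
- If $j\le k$, the kernel $\rho_k^{(i)}*(\rho_{j-1}-\rho_j)$ is $O(\ell_j\ell_k^{-i-2})$ and is supported in $[-3\ell_k,3\ell_k]$. The contribution is thus $\lesssim3^{j-k}\ell_k^{-i}w_k$.

Summing over $j$ gives the derivative bounds.

The positive functions $a_j=\rho_0*F_{jL}$ have mean one and satisfy $a_j\lesssim w_{jL}$. Isolating the largest of them at each point gives
$$|R_0|\ge\sum_ja_j-2\sum_{i<j}\sqrt{a_ia_j}.$$
Hence $\int|R_0|\ge2m(1-C\sum_{j\ge1}\vartheta^{jL})\ge m$, once $L$ is large enough.

If $n<2L$, use $R(u)=\cos u$ instead. Then $\ell_k\asymp F_k\asymp1$, which gives the derivative bounds. The density $\rho_0$ is supported in $[-\pi/2,\pi/2]$ and has at least half its mass in $[-\pi/6,\pi/6]$. So $\int|R_0|\gtrsim1\gtrsim n$. ∎

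Choose a smooth $\phi$ with $|\phi|\le1$ and $\int\phi R_0\ge\frac12\int|R_0|$. Let $\tau$ be a periodic primitive of $-\frac12(\phi-\int\phi)$. Then

$$|\tau'|\le1,\qquad\int\tau R_0'\gtrsim n.\tag{13}$$

### B.2. Feature maps and test functions

Let $\beta\in(0,1)$ be a small absolute constant, and assume $n\le\beta^2\kappa^2/\pi^2$. In particular, $\kappa\ge\pi/\beta$. Put
$$\Omega=\beta\kappa/\sqrt n\ge\pi,\qquad\omega_k=\Omega/\ell_k\ge1.$$
For $k<n$, let $A_k$ be Gaussian pooling of scale $\sigma_k=\ell_{k+1}/\kappa\le\ell_k$.

Let $(\pi_{k,j})_{j\in\mathbb Z}$ be the law of the difference of two independent Poisson variables of mean $\omega_k^2/2$. Define the smooth curve $\xi_k(u)=(\sqrt{\pi_{k,j}}\,e^{iju})_j$ in $\ell^2(\mathbb Z,\mathbb C)$, viewed as a real space. Then
$$\langle\xi_k(u),\xi_k(u')\rangle=c_k(u-u'),\qquad c_k(t)=e^{\omega_k^2(\cos t-1)}.$$
In particular, $|\xi_k|=1$, $\xi_k\perp\xi_k'$, $|\xi_k'|=\omega_k$, and $|\xi_k^{(i)}|\lesssim\omega_k^i$ for $i\le3$.

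Adjoin a unit vector $\mathbf n$ orthogonal to $\ell^2$. Choose an absolute $c_\circ>0$ such that $b_k=c_\circ\ell_kR_k'/F_k$ satisfies $|b_k|\le1/2$, and put

$$y_k=\sqrt{F_k}\,\xi_k,\qquad g_k=\sqrt{F_k}\Big(b_k\,\xi_k'/\omega_k+\sqrt{1-b_k^2}\;\mathbf n\Big).$$

These satisfy

$$|y_k|^2=|g_k|^2=F_k,\qquad m_k:=\langle g_k,y_k'\rangle=\omega_kb_kF_k=c_\circ\Omega R_k'.\tag{14}$$

Lemma B.1 gives $|y_k^{(i)}|\lesssim\omega_k^i\sqrt{F_k}$ for $i\le3$, and $|g_k''|\lesssim\omega_k^2\sqrt{F_k}$. It also gives $F_k(u+v)\le e^{C|v|/\ell_k}F_k(u)$. Put $\zeta_k=A_ky_k-y_k$. Taylor's formula and the symmetry of the Gaussian now yield

$$|\zeta_k|+|\zeta_k'|/\omega_k+|A_kg_k-g_k|\lesssim(\Omega/\kappa)^2\sqrt{F_k}=\frac{\beta^2}n\sqrt{F_k}.\tag{15}$$

For $|u-u'|\le\pi$, we also have
$$|y_k(u)-y_k(u')|^2\ge\big(F_k(u)+F_k(u')\big)\big(1-c_k(u-u')\big)\gtrsim\big(F_k(u)+F_k(u')\big)\min(1,\omega_k|u-u'|)^2.$$
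Use the bound on $\zeta_k'$ when $|u-u'|\le1/\omega_k$, and the bound on $\zeta_k$ otherwise. With $\varepsilon=C_0\beta^2/n$ for an absolute $C_0$, this gives

$$|\zeta_k(u)|\le\varepsilon|y_k(u)|,\qquad|\zeta_k(u)-\zeta_k(u')|\le\varepsilon|y_k(u)-y_k(u')|.\tag{16}$$

Take $\beta$ so small that $C_0\beta^2\le1/4$, and put $\theta=1-2\varepsilon$.

### B.3. The kernel mappings

Fix $k<n$, and put $p_0=P_{k+1}y_k$, $p=P_{k+1}A_ky_k$ and $\tilde g=P_{k+1}g_k$. By (14) and Lemma B.1,
$$|p_0|^2=|\tilde g|^2=F_{k+1},\qquad\langle\tilde g,p_0'\rangle=m_{k+1}.$$
Cauchy–Schwarz and $0\le c_k\le c_{k+1}$ give
$$\langle p_0(u),p_0(u')\rangle\le c_k(u-u')\sqrt{F_{k+1}(u)F_{k+1}(u')}\le\langle y_{k+1}(u),y_{k+1}(u')\rangle.$$
Consequently,

$$|y_{k+1}(u)-y_{k+1}(u')|\le|p_0(u)-p_0(u')|,\qquad|y_{k+1}'|\le|p_0'|.\tag{17}$$

Let $p_\perp$ be the component of $p_0'$ orthogonal to $\tilde g$, and let $q_\perp$ be the component of $y_{k+1}'$ orthogonal to $g_{k+1}$. Both projections remove $m_{k+1}^2/F_{k+1}$ from the squared norm. Therefore
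$$|p_\perp|^2\ge|q_\perp|^2\ge\omega_{k+1}^2F_{k+1}(1-b_{k+1}^2)>0.$$
The smooth family of linear maps
$$B_k^0w=\frac{\langle w,\tilde g\rangle}{F_{k+1}}\,g_{k+1}+\frac{\langle w,p_\perp\rangle}{|p_\perp|^2}\,q_\perp$$
thus satisfies $\|B_k^0\|\le1$, $B_k^0p_0'=y_{k+1}'$ and $(B_k^0)^*g_{k+1}=\tilde g$.

Squaring (16) and integrating over the patch gives the same inequalities for the pair $(p-p_0,\,p_0)$. In particular, $|p'-p_0'|\le\varepsilon|p_0'|$. Define
$$B_kw=\theta B_k^0\Big(w+\frac{\langle w,p'\rangle}{|p'|^2}(p_0'-p')\Big).$$
With $\alpha=\theta/(1-\varepsilon)<1$, we have

$$B_kp'=\theta y_{k+1}',\qquad\|B_k\|\le\alpha,\qquad\|B_k-B_k^0\|\le3\varepsilon.\tag{18}$$

The curve $y_{k+1}$ is injective, and neither it nor its derivative vanishes. By (16) and (17), the same holds for $p$. By (16)–(18), Lemma A.1 applies to the curves $\theta^kp$ and $\theta^{k+1}y_{k+1}$, with the maps $B_k$. Let $\varphi_{k+1}$ be the resulting mapping.

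### B.4. The response to the deformation

For the input $x=y_0$, the output of $M_k$ is $\theta^ky_k$. For the input $L_{t\tau}x$, it is $\theta^ky_k-tz_k+o(t)$ uniformly, where
$$z_0=\tau y_0',\qquad z_{k+1}=B_kP_{k+1}A_kz_k.$$
Put $e_k=z_k-\theta^k\tau y_k'$. Writing $\tau$ also for multiplication by $\tau$, (18) gives
$$e_0=0,\qquad e_{k+1}=B_k(P_{k+1}A_ke_k+\theta^kr_k),\qquad r_k=[P_{k+1}A_k,\tau]\,y_k'.$$

Since $|\tau'|\le1$, we have $\|[A_k,\tau]\|\le\sigma_k$ and $\|[P_{k+1},\tau]\|\le\ell_{k+1}$. Thus $\|r_k\|\lesssim\Omega$ and $\|e_k\|\lesssim n\Omega$. Let $r_k^0=[P_{k+1},\tau]y_k'$. By (15),
$$\|r_k-r_k^0\|=\big\|P_{k+1}[A_k,\tau]y_k'+[P_{k+1},\tau]\zeta_k'\big\|\lesssim\Omega(\kappa^{-1}+\varepsilon).$$
With inner products now taken in $L^2$, we also have
$$\langle r_k^0,P_{k+1}g_k\rangle=\int\tau\,(m_k-m_{k+1}),\qquad\langle P_{k+1}A_ke_k,P_{k+1}g_k\rangle=\langle e_k,A_kg_k\rangle.$$

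Pair the recursion with $g_{k+1}$. Replace $B_k$ by $B_k^0$, then $A_kg_k$ by $g_k$, and $\theta^k$ by $1$. Each replacement costs $O(n\varepsilon\Omega)$, by (18), (15) and $1-\theta^k\le2n\varepsilon$. We obtain
$$\langle e_{k+1},g_{k+1}\rangle=\langle e_k,g_k\rangle+\int\tau\,(m_k-m_{k+1})+O\big(\Omega(n\varepsilon+\kappa^{-1})\big).$$

Here $n\varepsilon+\kappa^{-1}\lesssim\beta$. Moreover $m_n=0$, $g_n=\mathbf n$ and $y_n'\perp\mathbf n$. Summing over $k$ and using (13) and (14), we find for sufficiently small $\beta$ that

$$\Big|\int z_n\Big|\ge\langle e_n,g_n\rangle=c_\circ\Omega\int\tau R_0'+O(\beta n\Omega)\gtrsim n\Omega=\beta\kappa\sqrt n.\tag{19}$$

Fix such a $\beta$.

### B.5. Proof of Theorem 3.5

*On the circle.* If $\kappa\ge\pi/\beta$, use the construction with $n=\min(N,\lfloor\beta^2\kappa^2/\pi^2\rfloor)$, so that $\kappa\sqrt n\gtrsim\Gamma(N,\kappa)$. Give the remaining layers identity kernel mappings and any admissible patches and scales. Pooling and patch extraction preserve the norm of the mean of a periodic function, and this norm is at most the $L^2$ norm. By (19), for some fixed $t\in(0,1/2]$ and every $\sigma_N$,

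$$\|\Phi_N(L_{t\tau}x)-\Phi_N(x)\|\ge2c\,\Gamma(N,\kappa)\,t\,\|x\|.\tag{20}$$

If $\kappa<\pi/\beta$, then $\Gamma(N,\kappa)\lesssim1$. Use identity mappings throughout, with $x=\cos u$ and $\tau=\sin u$. The mean of $L_{t\tau}x-x$ is $t/2+o(t)$, so (20) holds again.

In both cases, choose $\sigma_N$ so large that $K\|\tau\|_\infty/\sigma_N<c\,\Gamma(N,\kappa)$. This gives the required strict inequality on $\mathbb T$ for the field $t\tau$.

*On $\mathbb R^d$.* Run the construction with $\kappa/\sqrt d$ in place of $\kappa$, which reduces $\Gamma$ by at most a factor $d$. Replace intervals by cubes. Let the signal and the deformation depend on, and act in, the first coordinate only. Precede each $\varphi_k$ by the orthogonal projection onto patches that depend only on that coordinate.

Let $\chi$ be the indicator of a cube whose side tends to infinity. It commutes with each $M_k$, because $\varphi_k(0)=0$. Its commutators with $A_k$, $P_k$ and $L_{t\tau}$, applied to bounded functions, have norm $o(\|\chi\|)$. By induction and non-expansiveness,
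$$\Phi_N(L_{t\tau}(\chi x))-\Phi_N(\chi x)=\chi\,\big(\Phi_N(L_{t\tau}x)-\Phi_N(x)\big)+o(\|\chi\|)$$
in $L^2$. The strict inequality therefore holds for $\chi x$ once the cube is large.

*On $G$.* For a fixed input on $\mathbb R^d$, the output of the network on the fibre $r\in H$ is continuous in $r$, by continuity of translations in $L^2$. So the strict inequality holds for $(\chi x)(u)\mathbf 1_O(r)$, where $O$ is a small neighbourhood of the identity in $H$. ∎
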